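# Ballooning Bandits with Similar Arms and Heavy-Tailed Means: The Golden and Silver Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the ballooning bandit model of Qi, Guo and Zhu (2024), one arm arrives per round, the means are drawn independently from a distribution $\mathcal P$, and a pull also reveals every arm with a similar mean. Their work suggests that this feedback makes sublinear regret possible for every $\mathcal P$. We show that it does not, and we find the sharp moment condition. If the similarity graph is revealed, a finite $p$-th moment of $\mathcal P$ guarantees sublinear regret exactly when $p\ge(1+\sqrt5)/2$. If the graph is hidden, the threshold is $1+\sqrt2$. For power-law tails of index $p>1$, the optimal regret is $(\kappa+o(1))T^{1/p+1/(p+1)}$ with the graph, for an explicit $\kappa$, and $\Theta(T^{1/p+(p+1)/(2p+1)})$ without it. The lower bounds hold even when $\mathcal P$ is known and rewards are noiseless. The matching algorithms tolerate subGaussian noise and know nothing about $\mathcal P$.

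## 1 Introduction

A bandit learner that receives a new arm in every round cannot afford to try them all. Qi, Guo and Zhu (2024) proposed to avoid this difficulty through similarity: two arms are joined by a feedback edge when their means differ by less than $\epsilon$. Most arrivals then resemble an older arm and need no pull of their own.

They treat bounded and unbounded distributions of the means, and relate the sublinearity of the regret to that distribution. They conclude that their Conservative-UCB algorithm has sublinear regret for any distribution, and the extended version (Qi et al., 2025) repeats this conclusion. The 2024 analysis rests on a logarithmic bound for the independence number of the graph, and it treats the smallest and largest gaps as constants.

We ask how far this conclusion can hold for any algorithm. The question matters for the motivating applications, such as ranking answers and reviews, where popularity can be very skewed. Under a heavy tail, arms unlike all their predecessors keep arriving. Nearly all of them are far worse than the best arm, but a few are far better, and the graph does not tell the two kinds apart. Write

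$$\theta=\frac1p+\frac1{p+1},\qquad \theta'=\frac1p+\frac{p+1}{2p+1}.$$

We prove the following.

1. **Revealed graph.** For every power law of index $p>1$, every policy has regret at least $(\kappa-o(1))T^\theta$. Our algorithm Screen-UCB attains this bound, including the constant.

2. **Hidden graph.** If edges are seen only through pulls, every policy has regret $\Omega(T^{\theta'})$. Our algorithm Queue-UCB attains this rate with no logarithmic loss and without knowing $p$.

3. **Sharp moment conditions.** The upper bounds extend to all distributions with a polynomial tail bound. The exponent $\theta$ equals $1$ at the golden ratio, and $\theta'$ equals $1$ at the silver ratio $1+\sqrt2$. In each model the critical moment suffices for sublinear regret, and no smaller moment does. In particular, finite variance is enough with the graph and is not enough without it.

## 2 Related Works

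Mannor and Shamir (2011) introduced feedback graphs. Caron et al. (2012) and Lykouris et al. (2020) analyzed the stochastic case. Cohen et al. (2016) showed that, for a fixed set of stochastic arms, hiding the graph costs only logarithmic factors in the minimax regret. In our setting it can decide whether sublinear regret is possible. Xu et al. (2018) observed that a similarity graph carries information about the means, and used it to discard arms without pulling them.

Ghalme et al. (2021) introduced ballooning bandits and obtained sublinear regret when the best arm tends to arrive early. Zheng et al. (2026) study arriving arms with bounded rewards and no side observations. They buffer and screen arrivals, and separate the regret due to delay from the rest. We use the same general design.

The closest works are Qi, Guo and Zhu (2024) and Qi et al. (2025). We borrow their online independent set and their use of lower confidence bounds. With the graph, the second paper obtains $\tilde O(\sqrt T)$ regret for Gaussian and uniform means. It also introduces the hidden-graph version, with the bound $O(\sqrt{\alpha TH}+H\log T/(\Delta^T_{\min})^2)$. Here $\alpha$ is the independence number, $H$ counts changes of the best arm, and $\Delta^T_{\min}$ is the smallest gap between two arms. Under a power law, $\sqrt{\alpha T}$ has order $T^{1/2+1/(2p+2)}$. In units of the range of the means, our hidden-graph rate is $T^{1/2+1/(4p+2)}$, with no gap term. The ballooning lower bounds in those two papers concern Double-UCB, whereas ours concern all policies.

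Infinitely many-armed bandits also draw their means from a distribution (Berry et al., 1997; Carpentier and Valko, 2015), but there the learner decides when to draw an arm. In heavy-tailed bandits (Bubeck et al., 2013), it is the noise that has heavy tails. The exponent $1/(p+1)$ is the classical occupancy exponent of a power law (Karlin, 1967).

## 3 Problem Formulation

### 3.1 Ballooning Bandits with Similar Arms

Fix $\epsilon>0$ and a horizon $T$. Arm $t$ arrives at the start of round $t$, and the means $\mu_1,\dots,\mu_T$ are i.i.d. from $\mathcal P$. The graph $G_t$ on arms $1,\dots,t$ joins distinct arms $i,j$ when $|\mu_i-\mu_j|<\epsilon$. The learner pulls an arm $i_t\le t$. It observes the reward of $i_t$, and the identities and rewards of its neighbors in $G_t$.

Given the means, all rewards are independent. The reward law of arm $i$ depends only on $\mu_i$, has mean $\mu_i$, and is $\frac12$-subGaussian. Noiseless rewards are a special case. With $M_t=\max_{i\le t}\mu_i$, the regret is

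$$R_T=\mathbb E\sum_{t=1}^T(M_t-\mu_{i_t}).$$

In the **revealed-graph** model, the learner sees $G_t$ before choosing $i_t$. This is the ballooning model of Qi, Guo and Zhu (2024). In the **hidden-graph** model, it sees only what its pulls reveal.

Arm $t$ is *solitary* if it has no neighbor in $G_t$. It is a *record* if $t=1$ or $\mu_t>M_{t-1}$. The *reign* of a record consists of the rounds from its arrival until just before the next record. We write $H$ for the number of records, $\alpha$ for the independence number of $G_T$, and $D=\max_i\mu_i-\min_i\mu_i$.

### 3.2 Distributions of the Means

Throughout, $p>1$, $\mu\sim\mathcal P$ and $\bar F(x)=\mathbb P(\mu>x)$.

**Assumption 3.1 (tail bound).** There are $\sigma,x_0>0$ such that $\mathbb P(|\mu|>x)\le(\sigma/x)^p$ for all $x\ge x_0$.

**Assumption 3.2 (power law).** $\mathcal P$ has a bounded density $f$, with $x^{p+1}f(x)\to c_+>0$ and $x^{p+1}f(-x)\to c_-\ge0$ as $x\to\infty$.

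Assumption 3.2 implies Assumption 3.1, and it covers the Pareto and Student distributions. Under it we set $\rho=(c_+/p)^{1/p}$, so that $\bar F(x)\sim(\rho/x)^p$, and

$$\kappa=\frac{p}{2p+1}\,\Gamma\Big(1-\frac1p\Big)\,\Gamma\Big(\frac p{p+1}\Big)\,\frac{\rho\,\big(c_+^{1/(p+1)}+c_-^{1/(p+1)}\big)}{(2\epsilon)^{p/(p+1)}}.$$

Asymptotic notation refers to $T\to\infty$ with $\epsilon$ fixed. The positive constants $c_p,C_p$ depend only on $p$, and $C_\epsilon$ depends only on $\epsilon$. In the lower bounds, the policy may be randomized and may know $\mathcal P$, $\epsilon$ and $T$. Our algorithms know only $\epsilon$ and $T$.

## 4 Revealed-Graph Environments

We first compute the cost of pulling each solitary arm once, on arrival:

$$\Psi_T=\mathbb E\sum_{t=1}^T(M_t-\mu_t)\mathbf 1\{t\text{ is solitary}\}.$$

We then show that, to first order, this cost is unavoidable and is the only cost.

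The lower bound needs a truncated version. Let $a=T^{1/(p+1)}$ and $b=T^{1/p}$, so that $T^\theta=ab$. For $2\le s\le n\le T$ and $K\in(0,\infty]$, define

$$Z^K_{s,n}=\min\{(M_{s-1}-\mu_s)_+,\,Kb\}\cdot\mathbf 1\{|\mu_s|\ge a/K,\ s\text{ has no neighbor in }G_n\}.$$

**Proposition 4.1.** Under Assumption 3.2, if $s/T$ and $n/T$ both tend to $u\in(0,1]$, then $T^{1-\theta}\mathbb EZ^K_{s,n}$ has a limit $\psi_K(u)$. As $K\to\infty$, this limit increases to $\psi_\infty(u)=\theta\kappa u^{\theta-1}$. Consequently $\Psi_T\sim\kappa T^\theta$.

**Proof sketch.** About $a$ arms are solitary, and their typical means have order $a$. The best mean has the larger order $b$. Appendix B computes the constant.

### 4.1 Lower Bounds

Both of our lower bounds use a leave-one-out coupling. Fix a policy and draw all rewards in advance. The *ghost run* for arm $s$ uses the same internal randomness as the real run, and the same means and rewards for the other arms. In it, arm $s$ arrives on time but is adjacent to nothing. The ghost run stops at the round $\tau_s$ in which it first selects $s$, with $\tau_s=\infty$ if it never does.

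The ghost run and the other means are jointly independent of $\mu_s$. The real run makes the same choices as the ghost run until the learner is shown a reward of $s$ or an edge at $s$.

**Lemma 4.2.** In either model, for every integer $d\ge1$ and every $z\ge\epsilon$,

$$R_T\ge dz\,\bar F(2z)\sum_{s\le T-d}\mathbb P\Big(\tau_s\ge s+d,\ \max_{j\ne s}\mu_j\le z\Big).$$

*Proof.* Intersect the $s$-th event with the independent event $\{\mu_s>2z\}$. Then $s$ has no neighbor in $G_T$, so the real run does not pull it in rounds $s,\dots,s+d-1$. Each of these rounds costs at least $z$. The intersections are disjoint, because $s$ is the unique best arm on the $s$-th one. ∎

**Theorem 4.3.** Under Assumption 3.2, every policy in the revealed-graph model satisfies $\liminf_{T\to\infty}R_T/T^\theta\ge\kappa$.

*Proof.* It suffices to consider a sequence of horizons along which $R_T\le\kappa T^\theta$. Put $d=\lceil\sqrt T\rceil$. Since $p>1$, we have $a/d\to0$.

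We first show that almost every ghost is pulled promptly. For fixed $\lambda>0$, Lemma 4.2 with $z=\lambda b$ gives

$$\sum_{s\le T-d}\mathbb P(\tau_s\ge s+d)\le T^2\bar F(\lambda b)+\frac{R_T}{d\lambda b\,\bar F(2\lambda b)}\le\big((\rho/\lambda)^p+o(1)\big)T+O(Ta/d).$$

Since $\lambda$ is arbitrary,

$$\sum_{s\le T-d}\mathbb P(\tau_s\ge s+d)=o(T).\tag{1}$$

Now fix $K<\infty$. If $\tau_s<s+d$ and $s$ has no neighbor in $G_{s+d}$, the real run pulls $s$ in round $\tau_s$. This pull costs at least $(M_{s-1}-\mu_s)_+$. Different arms are pulled in different rounds, so

$$R_T\ge\sum_{s=2}^{T-d}\mathbb EZ^K_{s,s+d}-\sum_{s=2}^{T-d}\mathbb E\big[Z^K_{s,s+d}\mathbf 1\{\tau_s\ge s+d\}\big].$$

By the independence of $\mu_s$ and $\tau_s$, the $s$-th term of the second sum is at most

$$Kb\,\mathbb P(|\mu|\ge a/K)\,\mathbb P(\tau_s\ge s+d)=O(T^{\theta-1})\,\mathbb P(\tau_s\ge s+d).$$

That sum is therefore $o(T^\theta)$ by (1). Applying Proposition 4.1 and Fatou's lemma to the first sum gives $\liminf R_T/T^\theta\ge\int_0^1\psi_K(u)\,du$. This integral increases to $\kappa$ as $K\to\infty$. ∎

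### 4.2 Screen-UCB

Both of our algorithms maintain a growing set of *admitted* arms and share one selection rule. Let $\ell=2\log(2T)$. For an admitted arm $i$, let $O(i)$ count its observations since admission, and let $\bar\mu(i)$ be their average. The arm also has a cap $V(i)$, fixed on arrival. Define

$$\mathrm{UCB}(i)=\min\Big\{V(i),\ \bar\mu(i)+\sqrt{\ell/O(i)}\Big\},\qquad \mathrm{LCB}(i)=\bar\mu(i)-\sqrt{\ell/O(i)}.$$

If $O(i)=0$, we call $i$ *unobserved* and set these indices to $V(i)$ and $-\infty$.

> **Select.** Take all maxima over the admitted arms.
> - If $\max\mathrm{UCB}\ge\max\mathrm{LCB}+\epsilon$, pull a maximizer of UCB. Call the round *optimistic*.
> - Otherwise pull a maximizer of LCB. Call the round *conservative*.

Screen-UCB keeps an independent set $\mathcal I$ of *anchors*, each pulled on arrival. A path of length $r$ to an anchor locates a new mean to within $r\epsilon$ of the anchor's mean. This is usually enough to discard the new arm.

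> **Algorithm 1: Screen-UCB.** Start with $\mathcal I=\emptyset$, an empty queue and $B=0$. In round $t$:
> 1. Set $V(t)=\min_{j\in\mathcal I}\{X_j+\sqrt\ell+\epsilon\,\mathrm{dist}_{G_t}(j,t)\}$ and $\lambda_t=\max_{j\in\mathcal I}X_j-\sqrt\ell$.
> 2. If $V(t)<\lambda_t$, discard $t$. Otherwise, if $t$ has no neighbor in $\mathcal I$, add it to $\mathcal I$ and admit it. Otherwise put it in the queue.
> 3. If some queued arm arrived in round $t-B$ or earlier, *release* the queue: admit all its arms, empty it, and increase $B$ by one.
> 4. If $t\in\mathcal I$, pull $t$ and store its reward as $X_t$. Otherwise run Select.

Here $\min\emptyset=\infty$, $\max\emptyset=-\infty$, and arms in different components are at distance $\infty$.

#### 4.2.1 Regret Analysis of Screen-UCB

**Theorem 4.4.** Screen-UCB has the following guarantees.

(i) Under Assumption 3.1, for all $T\ge T_0(p,\sigma,x_0,\epsilon)$,

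$$R_T\le C_p\,\sigma(\sigma/\epsilon)^{p/(p+1)}\,T^\theta+C_\epsilon\sqrt T\log^{3/2}T.$$

(ii) Under Assumption 3.2, $R_T=(\kappa+o(1))T^\theta$.

**Proof sketch.** The first pulls of solitary arms cost $\Psi_T$. Every other arrival is within distance $2\alpha$ of an anchor. It is therefore kept only if its gap is $O(\alpha\epsilon+\sqrt\ell)$, so the remaining anchors cost about $\alpha^2$, whose expectation is $o(T^\theta)$. The queue lets near-optimal arrivals be tested together. The full proof is in Appendix C.

**Remark 4.5.** A standard argument shows that (i) needs a $\sqrt T$ term. Use Gaussian noise of variance $1/4$. Let $\mathcal P$ put mass $1/T$ at $\Delta=1/(4\sqrt T)$ and the rest at $0$. For large $T$, Assumption 3.1 holds and the graph is complete.

For each $s\le T/2$, arm $s$ is the only arm of mean $\Delta$ with probability at least $1/(eT)$. By Pinsker's inequality, the history is then within total variation $1/4$ of its law $\mathbb P_0$ under all-zero means. Each round $t>T/2$ thus costs at least $\frac{\Delta}{eT}\sum_{s\le T/2}\big(\frac34-\mathbb P_0(i_t=s)\big)=\Omega(T^{-1/2})$.

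## 5 Hidden-Graph Environments

Without the graph, the learner cannot see which arrivals are solitary. Observing a batch of $d$ arrivals takes about $d^{1/(p+1)}$ pulls, each costing about $T^{1/p}$. Waiting for batches to fill costs about $dT^{1/p}$ over the whole horizon. The two costs balance when $(T/d)\,d^{1/(p+1)}=d$, which suggests the exponent $\theta'$. We now prove that no adaptive policy does better.

### 5.1 Lower Bounds

**Theorem 5.1.** Under Assumption 3.2, for all large $T$, every policy in the hidden-graph model satisfies

$$R_T\ge c_p\,\rho(\rho/\epsilon)^{p/(2p+1)}\,T^{\theta'}.$$

*Proof.* Set

$$m=\rho T^{1/p},\quad L=(\rho^{2p}\epsilon T)^{\frac1{2p+1}},\quad J=[L,m],\quad q=\mathcal P(J),\quad k=\Big\lfloor\frac L{6p\epsilon}\Big\rfloor,\quad d=\Big\lfloor\frac kq\Big\rfloor .$$

Then $q\sim(\rho/L)^p$ and $q^2T\sim L/\epsilon$. Hence

$$qT\sim(\rho/\epsilon)^{\frac p{2p+1}}T^{\frac{p+1}{2p+1}},\qquad d\sim\frac{qT}{6p}=o(T).$$

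It therefore suffices to prove $R_T\ge c_p\,mqT$.

On $J$, the density is at most $(1+o(1))pq/L$. We take $T$ so large that $m\ge\epsilon$ and every interval of length $2\epsilon$ meets $J$ in mass at most $3p\epsilon q/L$. Any $k$ such intervals then leave mass at least $q/2$ of $J$ uncovered.

For $T/2<s\le T-d$, let $A_s$ be the event that $M_{\lfloor T/2\rfloor}>3m$ and all arms other than $s$ have mean at most $4m$. This event does not involve $\mu_s$. Its probability is the same for all $s$ and tends to $e^{-4^{-p}}\big(1-e^{-(3^{-p}-4^{-p})/2}\big)>0$. Define

$$\Sigma_1=\sum_s\mathbb P(A_s,\ \tau_s\ge s+d),\qquad\Sigma_2=\sum_s\mathbb P(A_s,\ \tau_s<s+d).$$

Then $\Sigma_1+\Sigma_2\ge c_pT$. We bound the regret below by each sum in turn.

*Ghosts that are ignored.* Lemma 4.2 with $z=4m$ gives

$$R_T\ge4dm\,\bar F(8m)\,\Sigma_1\ge c_p\,mq\,\Sigma_1.\tag{2}$$

*Ghosts that are pulled.* Suppose that $A_s$ holds and $\tau_s<s+d$. Consider the rounds in $[s,\tau_s)$ in which the ghost run pulls an arm of mean at most $2m$. *Mark* the first $k$ of them, or all of them if there are fewer. Let $J_s$ be the set of points of $J$ at distance at least $\epsilon$ from every mean pulled in a marked round.

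The set $J_s$ is determined without $\mu_s$, and $\mathcal P(J_s)\ge q/2$. The events $E_s=A_s\cap\{\tau_s<s+d\}\cap\{\mu_s\in J_s\}$ therefore satisfy

$$\sum_s\mathbb P(E_s)\ge q\Sigma_2/2.$$

On $E_s$, arm $s$ is adjacent neither to an arm of mean above $2m$ nor to an arm pulled in a marked round. The real run thus follows the ghost run long enough for one of the following to hold.

- (a) Fewer than $k$ rounds are marked, and the real run pulls $s$ in round $\tau_s$.
- (b) The real run makes all $k$ marked pulls, which lie in $[s,s+d)$.

Each pull in (a) or (b) costs at least $m$, because the best available mean exceeds $3m$. Let $N$ be the number of rounds of the real run that cost at least $m$. Case (a) occurs for at most $N$ values of $s$.

For case (b), suppose that every $d$ consecutive arrivals contain at most $2k$ means in $J$. Since $qd\le k$, the Chernoff bound shows that this fails with probability at most $Te^{-k/3}$. When it holds, each round is marked for at most $2k$ values of $s$ for which $E_s$ occurs. Each $s$ in case (b) has $k$ marked rounds, all counted by $N$. So case (b) occurs for at most $2N$ values of $s$.

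It follows that $q\Sigma_2/2\le3\,\mathbb EN+T^2e^{-k/3}$. Since $k$ grows as a power of $T$,

$$R_T\ge m\,\mathbb EN\ge mq\,\Sigma_2/6-o(1).\tag{3}$$

Averaging (2) and (3) completes the proof. ∎

### 5.2 Queue-UCB

The best batch length depends on the unknown tail. Queue-UCB sets it equal to the number of *blind* pulls so far, meaning pulls of unobserved arms. Balancing delay against service cost in this way is familiar from the TCP acknowledgment problem (Dooly et al., 2001).

> **Algorithm 2: Queue-UCB.** Start with an empty queue and $S=0$. In round $t$:
> 1. Put arm $t$ in the queue, with $V(t)=\infty$.
> 2. If the queue holds more than $S$ arms, admit them as one *batch* and empty the queue.
> 3. Run Select. If the pulled arm was unobserved, increase $S$ by one.

#### 5.2.1 Regret Analysis of Queue-UCB

**Theorem 5.2.** Under Assumption 3.1, for all $T\ge T_0(p,\sigma,x_0,\epsilon)$, Queue-UCB satisfies

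$$R_T\le C_p\,\sigma(\sigma/\epsilon)^{p/(2p+1)}\,T^{\theta'}.$$

**Proof sketch.** Blind pulls and delay each cost at most $SD$, where $S$ is the final counter. The blind pulls within a batch form an independent set. A large $S$ makes batches long and therefore few, which in turn bounds $S$. The full proof is in Appendix D.

## 6 Thresholds and Examples

**Corollary 6.1.** Let $p^*=(1+\sqrt5)/2$ in the revealed-graph model and $p^*=1+\sqrt2$ in the hidden-graph model. In each model:

1. One algorithm has $R_T=o(T)$ for every $\mathcal P$ with $\mathbb E|\mu|^{p^*}<\infty$.
2. There is a $\mathcal P$, with finite moments of all positive orders below $p^*$, on which every policy has $R_T=\Omega(T)$.

*Proof.* The equation $\theta=1$ is $p^2=p+1$, and $\theta'=1$ is $p^2=2p+1$. If $\mathbb E|\mu|^{p^*}<\infty$, then $x^{p^*}\mathbb P(|\mu|>x)\to0$. So Assumption 3.1 holds with $p=p^*$ for every $\sigma>0$. Letting $T\to\infty$ and then $\sigma\to0$ in Theorem 4.4(i) or Theorem 5.2 proves the first claim. For the second, apply Theorem 4.3 or Theorem 5.1 to a Pareto law of index $p^*$. ∎

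**Student means.** Student's distribution with two degrees of freedom has density $(2+x^2)^{-3/2}$, so $p=2$ and $c_\pm=1$. With the graph, the optimal regret is asymptotic to $\kappa T^{5/6}$, where $\kappa\approx0.855\,\epsilon^{-2/3}$. Without the graph it is $\Theta(T^{11/10})$.

**Minimax rates.** The class in Assumption 3.1 contains the Pareto law with $\rho=\sigma$. Its minimax regret without the graph is therefore $\Theta(T^{\theta'})$. With the graph it is $\Theta(T^\theta)$ when $\theta>1/2$, and $\tilde\Theta(\sqrt T)$ otherwise, by Remark 4.5.

**Remark 6.2.** Lemma A.3 of Qi, Guo and Zhu (2024) implies $\mathbb E\alpha=O(\log T)$ for every $\mathcal P$. Its proof treats the edges as independent, and the statement fails under Assumption 3.2. Indeed, $[a,2a]$ contains $\Omega(a)$ intervals of length $\epsilon$ at mutual distance at least $\epsilon$. Each contains a mean with probability bounded away from zero. Hence $\mathbb E\alpha=\Omega(T^{1/(p+1)})$.

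## 7 Conclusion

Similarity feedback does not give sublinear regret for every distribution of the means. The moment that guarantees it has order $(1+\sqrt5)/2$ with the graph and $1+\sqrt2$ without it. For power laws we determined the optimal rate in both models, and the leading constant in the first. The leading constant for hidden graphs remains open.

## A Facts and Lemmas

**Lemma A.1.** Under Assumption 3.1, let $x_0\le L\le\sigma T^{1/p}$, $Y=\#\{t:|\mu_t|>L\}$ and $n=T(\sigma/L)^p$. Then

$$\mathbb EY\le n,\qquad\mathbb EY^2\le2n^2,\qquad\mathbb ED\le C_p\sigma T^{1/p},\qquad\mathbb E[DY]\le C_p\sigma T^{1/p}n.$$

*Proof.* The first two bounds hold because $Y$ is binomial with mean at most $n$, and $n\ge1$. Let $A=\max_t|\mu_t|\ge D/2$ and $p'=p/(p-1)$. Integrating the tail gives $\mathbb EA\le p'\sigma T^{1/p}$ and $T\,\mathbb E[|\mu|\mathbf 1\{|\mu|>L\}]\le p'Ln$. In the $t$-th term of $AY$, use $A\le|\mu_t|+\max_{j\ne t}|\mu_j|$. Independence then gives $\mathbb E[AY]\le p'Ln+n\,\mathbb EA$. ∎

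**Lemma A.2.** We have $\mathbb EH\le\log_2(T+1)$. Also $\mathbb E[HB]\le4\log_2(T+1)\,\mathbb EB+1$ for every random variable $B\in[0,T]$.

*Proof.* Break ties at random, which can only add records. The record indicators are then independent with means $1/t$ (Rényi, 1962). Hence $\mathbb E2^H\le\prod_{t\le T}(1+1/t)=T+1$. Jensen's inequality gives the first claim. Markov's inequality gives $\mathbb P(H>4\log_2(T+1))\le(T+1)^{-3}$, and the second claim follows. ∎

Call a run *clean* if $|\bar\mu(i)-\mu_i|\le\sqrt{\ell/O(i)}$ at all times, for every arm with $O(i)\ge1$. Given the means, the successive counted observations of an arm are i.i.d. A run therefore fails to be clean with conditional probability at most $2T^2e^{-2\ell}\le1/T$. Such runs contribute at most $\mathbb ED$ to the regret.

The *loss* of a round is the best admitted mean minus the pulled mean.

**Lemma A.3.** Consider a clean run in which $V(i)\ge\mu_i$ for all $i$.

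(a) Let $Q$ be a clique of arms admitted in the same round. Among the optimistic rounds that pull an arm of $Q$, at most one pulls an unobserved arm $i$, and its loss is at most $V(i)-\mu_i$. The others have total loss at most $12\ell/\epsilon$.

(b) Every conservative round has loss below $\epsilon$. Any $n$ conservative rounds in which a fixed arm $r$ is a best admitted arm have total loss at most $\epsilon+4\sqrt{\ell n}$. If all their nonzero losses are at least $\delta$, the total is also at most $\epsilon+8\ell/\delta$.

*Proof.* In such a run, $\mathrm{LCB}(i)\le\mu_i\le\mathrm{UCB}(i)$ for every admitted arm.

(a) An optimistic pull of $i$ has loss at most $\mathrm{UCB}(i)-\mu_i$. If $O(i)\ge1$, both this loss and $\epsilon$ are at most $\mathrm{UCB}(i)-\mathrm{LCB}(i)\le2\sqrt{\ell/O(i)}$. In particular $O(i)\le n_0:=4\ell/\epsilon^2$.

Each pull in $Q$ observes all of $Q$, so the $j$-th such pull has $O(i)\ge j-1$. Only the first can have $O(i)=0$. If any has $O(i)\ge1$, then $n_0\ge1$, and these pulls lose at most

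$$2\sqrt\ell+\sum_{1\le j\le n_0}2\sqrt{\ell/j}\le6\sqrt{\ell n_0}=12\ell/\epsilon.$$

(b) If $i$ is pulled, then $\mu_r\le\max\mathrm{UCB}<\mathrm{LCB}(i)+\epsilon\le\mu_i+\epsilon$. So the loss is below $\epsilon$, and $r$ is observed. The values of $O(r)$ in these rounds are thus distinct. Since $\mu_i\ge\mathrm{LCB}(r)$, the loss is at most $2\sqrt{\ell/O(r)}$ when $O(r)\ge1$. Summing gives the first bound. A loss of at least $\delta$ requires $O(r)\le4\ell/\delta^2$, which gives the second. ∎

## B Proof of Proposition 4.1

Let $h(y)=c_+y^{-p-1}$ for $y>0$ and $h(y)=c_-|y|^{-p-1}$ for $y<0$. Write $x=ya$ and $w=\mathcal P((x-\epsilon,x+\epsilon))$. Conditioning on $\mu_s=x$ gives

$$T^{1-\theta}\,\mathbb EZ^K_{s,n}=\int_{|y|\ge1/K}Tf(ya)\int_0^K\pi_T(y,z)\,dz\,dy.$$

Here $\pi_T(y,z)$ is the probability that $M_{s-1}>x+zb$ and that $|\mu_j-x|\ge\epsilon$ for all $j\le n$ other than $s$.

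*Pointwise limit.* Fix $y\ne0$ and $z>0$. Then $Tf(ya)\to h(y)$ and $Tw\to2\epsilon h(y)$. Since $a/b\to0$, we also have $T\bar F(x+zb)\to(\rho/z)^p$. Once $zb\ge\epsilon$,

$$\pi_T=(1-w)^{n-s}\Big[(1-w)^{s-1}-\big(1-w-\bar F(x+zb)\big)^{s-1}\Big]\longrightarrow e^{-2\epsilon uh(y)}\big(1-e^{-u(\rho/z)^p}\big).$$

*Domination.* A union bound gives $\pi_T\le(1-w)^{n-2}\min\{1,T\bar F(x+zb)\}$. For $z\ge2|y|+1$ we have $x+zb\ge zb/2$, so the minimum is at most $Cz^{-p}$. The inner integral therefore converges by dominated convergence, and it is at most $C(1+|y|)(1-w)^{n-2}$. Also $Tf(ya)\le C|y|^{-p-1}$. Since $p>1$, dominated convergence applies to the outer integral on $|y|\ge\eta$, for each $\eta\in(0,1)$.

For $|y|<\eta$, cover $(-\eta a,\eta a)$ by at most $2\eta a/\epsilon+1$ half-open intervals of length $\epsilon$. On an interval of mass $v$ we have $w\ge v$, and $v(1-v)^{n-2}\le1/(n-1)$. This region thus contributes at most

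$$2C\,\frac Ta\cdot\frac{2\eta a/\epsilon+1}{n-1}=O(\eta)+o(1).$$

Letting $\eta\to0$, we obtain the limit

$$\psi_K(u)=\int_{|y|\ge1/K}h(y)e^{-2\epsilon uh(y)}\,dy\cdot\int_0^K\big(1-e^{-u(\rho/z)^p}\big)\,dz,$$

which increases to $\psi_\infty(u)$.

*The constant.* For $K=\infty$, the second factor is $\rho u^{1/p}\Gamma(1-1/p)$. Substituting $v=2\epsilon uh(y)$ on each half-line where $h>0$ shows that the first factor is

$$\frac{\Gamma(p/(p+1))}{p+1}\big(c_+^{1/(p+1)}+c_-^{1/(p+1)}\big)(2\epsilon u)^{-p/(p+1)}.$$

Since $(p+1)\theta=(2p+1)/p$, their product is $\theta\kappa u^{\theta-1}$.

Finally, $\Psi_T=\sum_{t=2}^T\mathbb EZ^\infty_{t,t}$, and the terms do not depend on the horizon. The case $u=1$ gives $\mathbb EZ^\infty_{t,t}\sim\theta\kappa t^{\theta-1}$. Summing yields $\Psi_T\sim\kappa T^\theta$. ∎

## C Proof of Theorem 4.4

Consider a clean run, and let $B$ be the final number of releases.

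**Screening.** Means differ by less than $\epsilon$ along each edge, so $V(t)\ge\mu_t$. Arm 1 is an anchor, and $\lambda_t\le M_{t-1}$ for $t\ge2$. A record is therefore never discarded, so it is an anchor or a neighbor of an earlier anchor. This gives $\lambda_t\ge M_{t-1}-\epsilon-2\sqrt\ell$ for $t\ge2$.

Suppose that $t$ is kept and lies at distance $r$ in $G_t$ from an earlier anchor. Then $\lambda_t\le V(t)\le\mu_t+2\sqrt\ell+2r\epsilon$, so

$$\max\{V(t)-\mu_t,\ M_t-\mu_t\}\le4\sqrt\ell+(2r+1)\epsilon.\tag{4}$$

For a queued arm, $r=1$ and the right side is $W:=4\sqrt\ell+3\epsilon$. We split the regret into four parts.

**First pulls of anchors.** A solitary arm has $V=\infty$, so it becomes an anchor and costs $M_t-\mu_t$. Let $t$ be any other anchor. The earliest arm in its component of $G_t$ is solitary, and hence is an earlier anchor. Alternate vertices of a shortest path are independent, so the distance between these two arms is at most $2\alpha-1$. There are at most $\alpha$ anchors. By (4), the non-solitary ones cost at most $\alpha(4\sqrt\ell+4\alpha\epsilon)$ in total.

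**Delay.** Call a round *late* if the reigning record is still queued after Step 3. Each record causes at most $B$ late rounds. It has an admitted neighbor, so the regret of a late round exceeds its loss by less than $\epsilon$. These excesses, together with the losses of late conservative rounds, total at most $2\epsilon HB$. In all other rounds, regret equals loss.

**Optimistic rounds.** Apply Lemma A.3(a) to each anchor as a one-arm clique. Anchors are observed on arrival, so this gives a total loss of at most $12\alpha\ell/\epsilon$.

Group the other admitted arms by their release and by the reign in which they arrived. Both groupings divide the arrival times into intervals, so there are at most $B+H$ groups. By (4), the means in a group lie in an interval of length $W$. Each group therefore splits into at most $W/\epsilon+1$ cliques. By (4) and Lemma A.3(a), each clique has loss at most $W+12\ell/\epsilon$.

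**Conservative rounds that are not late.** Let $\Lambda$ be their total loss. Applying Lemma A.3(b) to each reign, and then Cauchy–Schwarz, gives

$$\Lambda\le\epsilon H+4\sqrt{\ell HT}.\tag{5}$$

Set $\Lambda=0$ on runs that are not clean. Adding the four parts, we obtain

$$R_T\le\Psi_T+\mathbb ED+C_\epsilon\,\mathbb E[\alpha^2+\alpha\ell]+C_\epsilon\,\mathbb E\big[(B+H)\ell^{3/2}+HB\big]+\mathbb E\Lambda.\tag{6}$$

**Proof of (i).** In Lemma A.1 take $L=(\sigma^p\epsilon T)^{1/(p+1)}$, which is allowed for large $T$. Then

$$n=L/\epsilon=(\sigma/\epsilon)^{p/(p+1)}T^{1/(p+1)}.$$

An independent set has at most $2L/\epsilon+1$ means in $[-L,L]$, so $\alpha\le2n+1+Y$. The solitary arms form an independent set. Hence

$$\Psi_T\le\mathbb E[\alpha D]\le C_p\sigma T^{1/p}n.$$

The second and third terms of (6) are $O(T^{1/p}+T^{2/(p+1)})=o(T^\theta)$.

The $j$-th release occurs $j-1$ rounds after its oldest arm arrives, and that arm arrives after the previous release. Thus $B(B+1)/2\le T$. By (5) and Lemma A.2, the last two terms of (6) are at most $C_\epsilon\sqrt T\log^{3/2}T$. This proves (i).

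**Proof of (ii).** The second and third terms of (6) are still $o(T^\theta)$. By Proposition 4.1 and Theorem 4.3, it suffices to show that the last two terms are polylogarithmic in $T$.

Under Assumption 3.2, $\bar F(x)$ is within constant factors of $(1+x_+)^{-p}$ on all of $\mathbb R$. Consequently,

$$\bar F(x-W)\le C(1+W)^p\bar F(x),\qquad\sup_{|x'-x|<\epsilon}f(x')\le C\bar F(x).$$

By symmetry, $\mathbb E\bar F(M_{t-1})=1/t$. Every release contains a queued arm, and every queued arm $t$ has $\mu_t\ge M_{t-1}-W$. So

$$\mathbb EB\le\sum_{t=2}^T\mathbb E\bar F(M_{t-1}-W)\le C(1+W)^p\log T.$$

With Lemma A.2, this makes the fourth term of (6) polylogarithmic.

For $\Lambda$, put $\delta_1=\infty$ and $\delta_s=|\mu_s-M_{s-1}|$ for $s\ge2$. Fix a record $r$, and let $\delta$ be the minimum of $\delta_s$ over its reign. Arms older than $r$ are at least $\delta_r$ below it. An arm $s$ arriving later in the reign is exactly $\delta_s$ below it. Every nonzero loss that this reign contributes to $\Lambda$ thus lies in $[\delta,\epsilon)$. Lemma A.3(b) gives

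$$\Lambda\le\epsilon H+\sum_{s=2}^T\mathbf 1\{\delta_s<\epsilon\}\min\{8\ell/\delta_s,\ \epsilon T\}.$$

Given $M_{s-1}$, the density of $\delta_s$ on $(0,\epsilon)$ is at most $2C\bar F(M_{s-1})$. Hence

$$\mathbb E\Lambda\le\epsilon\,\mathbb EH+\sum_{s=2}^T\frac{2C}s\int_0^\epsilon\min\{8\ell/v,\ \epsilon T\}\,dv=O(\log^3T).\qquad∎$$

## D Proof of Theorem 5.2

Let $S$ be the final number of blind pulls. The counter never decreases, so a batch admitted at counter value $S'$ has exactly $S'+1$ arms. The next batch is admitted at least $S'+1$ rounds later. While any admitted arm is unobserved, Select makes a blind pull. By induction, every batch is fully observed before the next one is admitted. Moreover, the first counted observation of any arm comes from a blind pull in its own batch.

**Regret in terms of $S$.** Consider a clean run.

- *Delay.* In round $t$, the first $\max\{t-S,1\}$ arms are admitted. The regret therefore exceeds the total loss by at most $\sum_t(M_t-M_{\max\{t-S,1\}})\le SD$.
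- *Blind pulls.* These lose at most $SD$.
- *Other optimistic rounds.* The arms first observed by a blind pull of $j$ form two cliques: those with mean at least $\mu_j$, and those with mean below it. Applying Lemma A.3(a) to these $2S$ cliques bounds the loss by $24S\ell/\epsilon$.
- *Conservative rounds.* The admitted arms always form an initial segment, so some best admitted arm is a record. Lemma A.3(b) and Cauchy–Schwarz bound the loss by $\epsilon H+4\sqrt{\ell HT}$.

Including the runs that are not clean and using Lemma A.2,

$$R_T\le2\,\mathbb E[SD]+\frac{24\ell}\epsilon\,\mathbb ES+\mathbb ED+O(\sqrt T\log T).\tag{7}$$

**Bounding $S$.** This step holds for every run. Fix $L>0$, and let $Y$ be as in Lemma A.1. Consider the last batch admitted at a counter value $S'<S/3$. This batch and its predecessors account for at most $2S'+1<2S/3+1$ blind pulls.

Every later batch has more than $S/3$ arms, so there are at most $3T/S$ of them. Within a batch, the blindly pulled arms are pairwise nonadjacent. At most $2L/\epsilon+1$ of them have means in $[-L,L]$. Therefore

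$$S\le\frac{2S}3+1+\frac{3T}S\Big(\frac{2L}\epsilon+1\Big)+Y.$$

Solving this quadratic inequality gives

$$S\le3(1+Y)+3\sqrt{T(2L/\epsilon+1)}.$$

Take $L=(\sigma^{2p}\epsilon T)^{1/(2p+1)}$, to which Lemma A.1 applies for large $T$. Then

$$n=T(\sigma/L)^p=\sqrt{TL/\epsilon}=(\sigma/\epsilon)^{\frac p{2p+1}}T^{\frac{p+1}{2p+1}}.$$

Lemma A.1 gives $\mathbb ES=O(n)$ and $\mathbb E[SD]\le C_p\sigma T^{1/p}n$. All terms of (7) after the first are $o(T^{\theta'})$, and the theorem follows. ∎
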